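# Hidden Actions and the Egalitarian Solution in Cooperative Learning Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Several principals each deploy a learning algorithm in an unknown environment. The algorithms are in learning equilibrium if, whatever the environment and its initial state, no principal can raise its long-run average reward by switching. We determine what such equilibria can enforce when the agents see all rewards and exchange public messages, but need not see one another's actions.

Our first result covers any number $n\ge2$ of players and any σ-compact class of finite-state environments. It allows hidden states and private observations, and assumes no ergodicity. A rule assigning a payoff vector to each environment is enforceable if and only if it can be learned, deviators can be held to it, and no player gains by making one environment look like another.

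We then study communicating stochastic games with hidden actions, an exit action and free disposal. Among symmetric, continuous, increasing welfare functions, only the egalitarian one is enforceable on this class. The largest fraction of the optimal utilitarian or Nash welfare that an equilibrium can guarantee is exactly $1/n$. On the games in which weak and strong Pareto optimality coincide, every symmetric Pareto-optimal learning equilibrium pays the egalitarian bargaining solution.

## 1 Introduction

Suppose that several principals hand their affairs to learning agents, and that nobody knows in advance what environment the agents will meet. A principal will keep to an agreed algorithm only if no other algorithm serves it better. The agreement must therefore be a learning equilibrium [Brafman and Tennenholtz, 2004].

Clifton and Riché proposed a way to build such agreements. The principals pick a welfare function, the learners optimize it together, and departures are punished. Their theorem concerns two players in a uniformly ergodic game who can verify each other's policies and have convergent learners for cooperation and punishment. They leave open which welfare function should be used, and what happens with weaker monitoring, hidden states or more players.

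We take up these questions when actions are hidden. A new difficulty then appears: an agent that shirks consistently looks like an honest agent in a different environment. Its partners cannot punish the one without punishing the other. We show that this is the only new obstacle, and that it can determine the welfare function. Throughout, rewards and messages are public, and payoffs are long-run averages that do not depend on the initial state.

There are three main results.

1. **What can be enforced.** On any σ-compact class of finite-state environments, a cooperative learner and a punishment learner can be combined into a learning equilibrium exactly when the payoffs are *imitation-proof* (Theorem 3.1). The payoff rule need not be continuous.

2. **Efficiency selects a bargaining solution.** Consider communicating stochastic games with an exit action, free disposal and a strict Pareto frontier. The payoff vectors that a Pareto-optimal learning equilibrium assigns to these games are totally ordered. If it treats symmetric players equally, it pays the egalitarian solution in every game (Theorem 3.2). No welfare function is assumed.

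3. **Other welfare functions fail.** On communicating games with exit and free disposal, we classify the enforceable continuous increasing welfare functions (Theorem 3.3). The worst-case loss for utilitarian and Nash welfare is exactly a factor $n$ (Theorem 3.4).

For two players and fixed state and action sets, we also enforce the egalitarian solution without an exit action, measuring gains from the minmax values (Theorem 3.5).

The closest work in repeated games is Fudenberg and Yamamoto [2010]. They study public ex post equilibria for finitely many possible stage games, and prove folk theorems under conditions that let signals separate deviations from changes of environment. Our interest is in the case where that separation fails. Hörner, Lovo and Tomala [2011] and Wiseman [2012] treat unknown payoffs with observed actions. Lehrer [1992] and Tomala [1999] treat hidden actions in known games. Our review periods follow Radner [1985], and Peysakhovich and Lerer [2018] use reward tests for reinforcement learners trained offline.

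In multi-agent learning, Tossou et al. [2019] learn the egalitarian solution with observed actions. Stastny et al. [2021] document the failures caused by disagreement over welfare functions. Shah and Marden [2026] show that every completely uncoupled welfare-maximizing algorithm admits a profitable deviation in some game.

The step from monotonicity to egalitarian and monotone-path solutions is due to Kalai [1977] and Thomson and Myerson [1980], and Appendix B adapts their geometric arguments. Kalai and Samet [1985] motivate the monotonicity axiom by a player's ability to veto alternatives. Here monotonicity follows from equilibrium, and Theorem 3.1 supplies a converse.

## 2 Learning equilibrium with hidden actions

There are $n\ge2$ players. Fix a finite set $R\subset[-1,1]^n$ of reward vectors containing $\{0,1\}^n$. An **environment** $G$ consists of:

- a finite state set $S=\{1,\dots,|S|\}$;
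- actions $\{0,\dots,k\}$ for each player, where any larger integer may be named and acts as action $0$;
- a finite set of integer observations;
- a kernel $P(s',r,y\mid s,a)$ giving the next state, the reward vector $r\in R$ and the observations $y=(y_1,\dots,y_n)$.

After each step, player $i$ sees $r$ and $y_i$. Between steps there are two rounds of public messages from a countable set. Messages do not affect the environment.

A **learning algorithm** $\sigma_i$ maps player $i$'s history to a distribution over its next action or message. It is not told $S$, $k$, $P$ or the initial state. For a profile $\sigma$ and initial state $s$, write

$$V^T(\sigma;G,s)=T^{-1}\,\mathbb E\sum_{t=1}^T r^t .$$

A **rule** on a class $\Theta$ of environments is a map $x:\Theta\to\mathbb R^n$.

**Definition 2.1** (Learning equilibrium). A profile $\sigma$ is a learning equilibrium on $\Theta$ with rule $x$ if, for every $G\in\Theta$, initial state $s$ and player $i$,

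$$\lim_{T\to\infty}V^T(\sigma;G,s)=x(G),\tag{1}$$

$$\limsup_{T\to\infty}\ \sup_{\tau_i}V_i^T(\tau_i,\sigma_{-i};G,s)\le x_i(G).\tag{2}$$

We then call $x$ **enforceable**. The equilibrium is **forgiving** if (1) and (2) continue to hold after every finite history.

A rule is **learnable** if some profile satisfies (1). It is **deterrable** if some profile, possibly a different one, satisfies (2). These two profiles play the roles of Clifton and Riché's cooperative and punishment learners.

A **wrapper** for player $i$ is a deterministic device with memory, placed between $i$'s algorithm and the environment. At each step it receives an instruction, chooses the action actually played, sees $(r,y_i)$, and returns a report in place of $y_i$. It cannot edit $r$ or the other players' observations.

**Definition 2.2** (Imitation). Player $i$ can *imitate $G'$ in $G$* if there are a distribution over initial states of $G'$ and a distribution over pairs (initial state of $G$, wrapper) with the following property. For every fixed sequence of action profiles, the sequence $(r^t,y^t)$ has the same law in $G'$ as in the wrapped $G$. In the latter, $i$'s entries are its instructions and reports.

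A rule is **imitation-proof** if $x_i(G')\le x_i(G)$ whenever $G,G'\in\Theta$ and $i$ can imitate $G'$ in $G$.

A class is **σ-compact** if, for each choice of state, action and observation sets, its kernels form a countable union of compact sets. Countable, open, closed and semialgebraic classes all qualify.

## 3 Enforcement of welfare-optimal learning with hidden actions

An environment is a **communicating stochastic game** if every $y_i$ equals the next state and the players, acting together, can reach each state from each other state. Let $F(G)$ be the convex hull of the mean reward vectors of the recurrent classes of deterministic stationary joint policies. This polytope is the set of long-run average payoffs attainable from any initial state [Puterman, 1994, Chapters 8–9].

A **bargaining set** is a compact convex set $X\subset[0,1]^n$ that contains a strictly positive vector and allows *free disposal*: if $0\le z'\le z$ and $z\in X$, then $z'\in X$. Vector inequalities are coordinatewise. The set is **strict** if every point that cannot be improved for all players at once is Pareto optimal.

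Let $\mathcal B$ be the class of communicating stochastic games such that:

- action $0$ is an *exit*: if anyone plays it, all rewards are zero at that step and the state stays put;
- $X(G)=F(G)\cap\mathbb R^n_+$ is a bargaining set.

Let $\mathcal B^*\subset\mathcal B$ consist of the games for which $X(G)$ is strict. The **egalitarian rule** pays every player $\max_{z\in X(G)}\min_j z_j$.

| Welfare function or solution | Form | Enforceable on $\mathcal B$? | Best guaranteed fraction of the optimum |
|---|---|---|---|
| Nash | $(\prod_i z_i)^{1/n}$ | No | $1/n$ |
| Kalai–Smorodinsky | equal fractions of ideal payoffs | No | — |
| Egalitarian | $\min_i z_i$ | Yes | $1$ |
| Utilitarian | $\sum_i z_i$ | No | $1/n$ |

Table 1: The four candidates considered by Clifton and Riché, with disagreement payoff zero. The entries follow from Theorems 3.2–3.4.

### 3.1 Construction of learning equilibria

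We first work with general environments. Time is divided into blocks, and all data are discarded between blocks. A block has three parts.

1. **Audits.** Each player $i$ in turn follows random instructions and reports its observations, while the others act at random in private. The pooled record determines a cap $c_i$ on $i$'s average reward.
2. **Cooperation.** The players run the cooperative learner and periodically compare their average rewards with the caps.
3. **Punishment.** If a cap is exceeded by more than a small tolerance, everyone runs the punishment learner until the block ends.

A deviator can corrupt its audit, and it need not imitate any one environment exactly or consistently. Since the rule may be discontinuous, even a small corruption could matter. The proof builds caps that no corruption can raise appreciably.

**Theorem 3.1** (Characterization of enforceable rules). *Let $\Theta$ be a σ-compact class of environments. A rule on $\Theta$ is enforceable if and only if it is learnable, deterrable and imitation-proof. In that case the equilibrium can be chosen forgiving. The three conditions are necessary on every class.*

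*Proof.* In Appendix A.

With an exit action, every nonnegative rule is deterrable. With two players, it suffices that each receives at least its punishment level (Lemma C.1).

### 3.2 Selection of the welfare function

Call a rule **symmetric** if it gives equal payoffs in every game that is invariant under permutations of the players. This holds automatically when the profile of algorithms is itself invariant under those permutations.

**Theorem 3.2** (Efficient equilibria). *Let $x$ be enforceable on $\mathcal B^*$, with $x(G)$ Pareto optimal in every game. Then:*

1. *$x(G)$ depends only on $X(G)$.*
2. *For all $G,G'\in\mathcal B^*$, either $x(G)\le x(G')$ or $x(G')\le x(G)$.*
3. *If $x$ is symmetric, it is the egalitarian rule.*

*Conversely, the egalitarian rule is enforceable on $\mathcal B$ and Pareto optimal on $\mathcal B^*$.*

Thus an efficient equilibrium never lets two players have opposite preferences about which environment is the true one. The Nash and Kalai–Smorodinsky solutions are excluded: both are symmetric, and both give unequal payoffs on a simplex with unequal intercepts.

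**Theorem 3.3** (Enforceable welfare functions). *Let $w:[0,1]^n\to\mathbb R$ be continuous and nondecreasing, and let it increase strictly when all coordinates do. Some learning equilibrium on $\mathcal B$ maximizes $w$ over $X(G)$ in every game if and only if every nonempty set $\{w\ge c\}$ has a least element. For symmetric $w$, this means that $w$ is a strictly increasing function of $\min_i z_i$.*

**Theorem 3.4** (The cost of hidden actions). *Let $w$ be the utilitarian or Nash welfare of Table 1. Then*

$$\max_{x\text{ enforceable on }\mathcal B}\ \inf_{G\in\mathcal B}\ \frac{w(x(G))}{\max_{z\in X(G)}w(z)}=\frac1n .$$

*Proofs.* In Appendix B.

There is a direct way to see why equality is special. Suppose one player exits whenever the largest and smallest cumulative rewards differ by more than a nondecreasing allowance $B(t)=o(t)$. Then no total exceeds the smallest by more than $B(T)+2$, so a player can profit only by helping whoever is worst off. This test needs no knowledge of what the environment would have allowed.

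For two players, the exit action can be dropped. In a stochastic game, let $v_{i,H}(s)$ be the value of the $H$-step zero-sum game from $s$ whose payoff is $i$'s average reward. It converges as $H\to\infty$, to the same limit as the discounted values [Bewley and Kohlberg, 1976]. Put

$$d_i(G)=\max_s\lim_{H\to\infty} v_{i,H}(s).$$

**Theorem 3.5** (Two players without exit). *Let $n=2$ and fix the state and action sets. Consider all communicating stochastic games for which $(F(G)-d(G))\cap\mathbb R^2_+$ contains a strictly positive vector and allows free disposal. On this class, the rule*

$$x_i(G)=d_i(G)+\max_{z\in F(G)}\min_j\,\big(z_j-d_j(G)\big)$$

*is enforceable.*

*Proof.* In Appendix C.

### 3.3 Example: Iterated Prisoner's Dilemma

Let rewards be Bernoulli with the following means, and let actions be hidden.

| | C | D |
|---|---|---|
| **C** | 0.6, 0.6 | 0.1, 0.8 |
| **D** | 0.8, 0.1 | 0.3, 0.3 |

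Suppose player 1 defects with probability $\rho$ whenever its algorithm says to cooperate. It then imitates a Prisoner's Dilemma in which mutual cooperation pays $(0.6+0.2\rho,\ 0.6-0.5\rho)$. The minmax values remain $(0.3,0.3)$.

For small $\rho$, mutual cooperation still maximizes both the sum of payoffs and the product of gains over the minmax values. Either rule therefore rewards the imitation by $0.2\rho$, and neither is enforceable on any neighborhood of this game, however small.

Under the rule of Theorem 3.5, the two payoffs in the imitated game are equal and sum to less than $1.2$. Player 1 then loses by imitating.

## 4 Discussion

When actions can be checked, the choice of welfare function can be left to the principals' ethical judgment. On $\mathcal B^*$ with hidden actions, incentives make most of that choice. Principals who want efficiency can choose only a totally ordered set of outcomes, and symmetry leaves a single rule. This settles the selection of payoffs on that class, although the principals must still coordinate on algorithms and reward scales.

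The negative results do not rely on a deviator who knows the environment. Appendix B shows that a welfare function excluded by Theorem 3.3 also fails in Bayesian equilibrium, for a suitable prior on three games.

Several limitations remain. Rewards are public, so we do not address the misreporting of preferences. The construction in Theorem 3.1 uses compactness and gives neither a convergence rate nor an efficient implementation. Finally, Theorem 3.5 shows that one disagreement point works without an exit action. We do not claim that it is the only one.

## References

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research* 1, 1976.

R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence* 159, 2004.

J. Clifton and M. Riché. Towards cooperative learning equilibrium in reinforcement learning. Working paper.

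D. Fudenberg and Y. Yamamoto. Repeated games where the payoffs and monitoring structure are unknown. *Econometrica* 78, 2010.

J. Hörner, S. Lovo and T. Tomala. Belief-free equilibria in games with incomplete information: characterization and existence. *Journal of Economic Theory* 146, 2011.

E. Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. *Econometrica* 45, 1977.

E. Kalai and D. Samet. Monotonic solutions to general cooperative games. *Econometrica* 53, 1985.

E. Lehrer. Two-player repeated games with nonobservable actions and observable payoffs. *Mathematics of Operations Research* 17, 1992.

E. Odell and H. Rosenthal. A double-dual characterization of separable Banach spaces containing $\ell^1$. *Israel Journal of Mathematics* 20, 1975.

A. Peysakhovich and A. Lerer. Consequentialist conditional cooperation in social dilemmas with imperfect information. *ICLR*, 2018.

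M. Puterman. *Markov Decision Processes*. Wiley, 1994.

R. Radner. Repeated principal-agent games with discounting. *Econometrica* 53, 1985.

V. Shah and J. Marden. On the fragility of efficiency: uncoupled learning with a deviant. arXiv:2610.06548, 2026.

E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16, 2003.

J. Stastny, M. Riché, A. Lyzhov, J. Treutlein, A. Dafoe and J. Clifton. Normative disagreement as a challenge for cooperative AI. arXiv:2111.13872, 2021.

W. Thomson and R. Myerson. Monotonicity and independence axioms. *International Journal of Game Theory* 9, 1980.

T. Tomala. Nash equilibria of repeated games with observable payoff vectors. *Games and Economic Behavior* 28, 1999.

A. Tossou, C. Dimitrakakis, J. Rzepecki and K. Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.

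T. Wiseman. A partial folk theorem for games with private learning. *Theoretical Economics* 7, 2012.

## Appendix A: Proof of Theorem 3.1

**Necessity.** An equilibrium $\sigma$ satisfies both (1) and (2), so its rule is learnable and deterrable.

Suppose $i$ can imitate $G'$ in $G$, and let it run $\sigma_i$ behind the wrapper. The probability of a finite history is a product of two factors: the players' choice probabilities, and the probability of the outcomes given the actions as a fixed sequence. Both factors are the same as under $\sigma$ in $G'$. Averaging over initial states and wrappers gives

$$x_i(G')\le\limsup_T\ \max_s\ \sup_{\tau_i}V_i^T(\tau_i,\sigma_{-i};G,s)\le x_i(G).$$

**Sufficiency.** Let $\sigma^C$ satisfy (1) and let $\sigma^p$ satisfy (2). Write $\Theta$ as an increasing union of compact sets $K_b$, each involving finitely many choices of state, action and observation sets. We construct a block of type $b$ that works on $K_b$.

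*Step 1: Finite tests for imitation.* Let $I$ be a finite set containing all the actions and observations of the environments in $K_b$. A transcript of length $L$ records $(a^t,r^t,y^t)$ for $L$ steps. When the actions are independent and uniform on $I$, define:

- $C^L(G)$, the convex hull of the transcript laws over all initial states;
- $W_i^L(G)$, the convex hull of the transcript laws over all initial states and all wrappers for $i$ with actions and reports in $I$.

In the second case the transcript records $i$'s instructions and reports. Each set is the convex hull of finitely many points that depend continuously on $G$, and $C^L(G)\subset W_i^L(G)$.

Let $\delta_i^L(G',G)$ be the least total variation distance between a point of $C^L(G')$ and a point of $W_i^L(G)$. It is continuous on $K_b^2$. It is nondecreasing in $L$, since truncating transcripts cannot increase the distance.

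Player $i$ can imitate $G'$ in $G$ if and only if $\delta_i^L(G',G)=0$ for all $L$. One direction is immediate. For the other, note that the infinite-horizon wrappers on $I$ form a compact space in the product topology. The pairs of distributions in Definition 2.2 that match for $L$ steps therefore form nonempty compact sets, which decrease in $L$. Any pair in their intersection matches for all $L$. Uniform actions give every finite action sequence in $I^n$ positive probability, and actions outside $I$ can be treated as $0$. So this pair is an imitation.

It follows that the set $D_i$ of pairs $(G',G)\in K_b^2$ for which $i$ can imitate $G'$ in $G$ is the decreasing intersection of the compact sets $\{\delta_i^L\le2/L\}$.

*Step 2: Continuous caps.* Put $u_T(G,s)=V^T(\sigma^C;G,s)$, which is continuous in $G$. On the disjoint union of $K_b,D_1,\dots,D_n$, define

$$h_T(G)=\max_s\|u_T(G,s)-u_T(G,1)\|_\infty\quad\text{on }K_b,$$

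$$h_T(G',G)=\big(u_{T,i}(G',1)-u_{T,i}(G,1)\big)^+\quad\text{on }D_i.$$

These functions are continuous and uniformly bounded on a compact space. They tend to zero pointwise, by (1) and imitation-proofness. By dominated convergence they tend to zero weakly in the space of continuous functions.

Mazur's lemma says that a weak limit is a norm limit of convex combinations. (Its use for pointwise limits is familiar from Odell and Rosenthal [1975].) Hence there are finitely many rational weights $\lambda_T\ge0$, indexed by $T\ge b$ and summing to one, such that $\sum_T\lambda_Th_T<1/b$ everywhere. Define

$$g^b(G)=\sum_T\lambda_Tu_T(G,1).$$

Since only horizons $T\ge b$ are used, $g^b(G)\to x(G)$ for every $G\in\Theta$.

The open set $\{g_i^b(G')<g_i^b(G)+1/b\}$ contains $D_i$. By Step 1 and compactness, we can fix $L$ so that, for every $i$ and all $G,G'\in K_b$,

$$\delta_i^L(G',G)\le2/L\quad\Longrightarrow\quad g_i^b(G')<g_i^b(G)+1/b.\tag{3}$$

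Let $\pi^b$ be a finite sequence of fresh runs of $\sigma^C$ in which runs of length $T$ occupy a fraction $\lambda_T$ of the time. For $G\in K_b$, the bound on $h_T$ shows that the expected average reward of $\pi^b$ is within $1/b$ of $g^b(G)$, from every initial state.

*Step 3: Audits.* The audit of $i$ consists of $N$ segments of $L$ steps. Before each step, a fixed other player announces a uniform instruction from $I$. Player $i$ is to play it and announce its observation before the next instruction. The others draw their actions uniformly from $I$ in private. They publish their actions and observations when the audit ends. Invalid announcements are read as $0$.

Let $\hat\mu$ be the empirical distribution of the $N$ transcripts. If some $G'\in K_b$ has $C^L(G')$ within $1/L$ of $\hat\mu$, choose one by a fixed rule and set $c_i=g_i^b(G')$. Otherwise set $c_i=-1$. The caps depend only on public data.

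Let the true environment be $G\in K_b$, and suppose everyone except possibly $i$ conforms. Condition on the whole past at the start of a segment, including the state and all private histories. During the segment, $i$'s behavior is a mixture of wrappers. The conditional law of the transcript therefore lies in $W_i^L(G)$, and so does the average of these $N$ laws.

By Azuma's inequality, we can choose $N$, independently of $G$ and of $i$'s behavior, so that $\hat\mu$ is within $1/L$ of that average with probability at least $1-1/b$. On this event, (3) gives

$$c_i\le g_i^b(G)+1/b.\tag{4}$$

If $i$ also conforms, the average lies in $C^L(G)$. On the same event some $G'$ is then chosen, and the distance between $C^L(G')$ and $C^L(G)$ is at most $2/L$. Applying (3) with $G$ and $G'$ exchanged gives

$$c_i\ge g_i^b(G)-1/b.\tag{5}$$

*Step 4: One block.* A block of type $b$ consists of the $n$ audits followed by $b$ review periods. Each period repeats $\pi^b$ a fixed number of times. Choose this number so large that:

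- a period is longer than all the audits together;
- if all conform and $G\in K_b$, the period's average reward is within $2/b$ of $g^b(G)$ with probability at least $1-1/b^2$.

The second requirement is again possible by Azuma's inequality. If some player $j$'s average over a period exceeds $c_j+3/b$, an alarm is raised. Everyone then starts $\sigma^p$ afresh and follows it to the end of the block.

Fix $G$, and take $b$ large enough that $G\in K_b$. If everyone conforms, then with probability at least $1-(n+1)/b$ all caps satisfy (5) and all period averages are within $2/b$ of $g^b(G)$. No alarm is raised on this event. The block's expected average reward is therefore $g^b(G)+O(1/b)$.

Now let $i$ deviate arbitrarily. It may corrupt the other players' caps, but (4) still holds with probability at least $1-1/b$. On that event, each cooperative period that ends without an alarm pays $i$ at most $g_i^b(G)+4/b$ on average. The audits and the period that raises the alarm occupy at most a fraction $2/b$ of the block.

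Any punishment lasts at least one period, hence at least $b$ steps. By (2) for $\sigma^p$, it pays $i$ at most $x_i(G)+o(1)$ on average in conditional expectation. So $i$'s expected average over the block is at most $x_i(G)+o(1)$ as $b\to\infty$. This bound is uniform over its strategy and over the history before the block.

*Step 5: The schedule.* Play blocks of type $b$ until the elapsed time is at least $b$ times the length of a block of type $b+1$, and then move to type $b+1$. The unfinished block is a vanishing fraction of any long horizon, so Step 4 gives (1) and (2). Blocks start at fixed times and use no earlier data, so the equilibrium is forgiving. ∎

## Appendix B: Proofs of Theorems 3.2–3.4

A **solution** $f$ selects a point $f(X)\in X$ from each bargaining set. It is **monotone** if $X'\subset X$ implies $f(X')\le f(X)$. Continuity refers to the Hausdorff metric. We write $\mathbf 1=(1,\dots,1)$ and use $\vee$ for the coordinatewise maximum.

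**Lemma B.1.** *If $f$ is continuous and monotone, then $x(G)=f(X(G))$ is enforceable on $\mathcal B$.*

*Proof.* For fixed state, action and observation sets, $\mathcal B$ is semialgebraic by the Tarski–Seidenberg theorem. It is therefore σ-compact, and we check the conditions of Theorem 3.1.

The rule is deterrable, because a lone deviator earns zero if everyone else always exits. If $i$ can imitate $G'$ in $G$, any payoff attainable in $G'$ is attainable in $G$ through the wrapper. So $X(G')\subset X(G)$, and monotonicity gives imitation-proofness.

For learnability, use epochs $\ell=1,2,\dots$. In epoch $\ell$ the players first take $\ell^{n+1}$ steps with uniform actions from $\{0,\dots,\ell\}$. They announce these actions and update an empirical game $\hat G$, treating untried profiles as exits. Exits freeze the state and are estimated without error. The remaining steps, whose expected number is of order $\ell$, follow an irreducible chain. Thus, almost surely, $\hat G$ eventually has the same support as $G$ and converges to it.

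Once the supports agree, so do the recurrent classes of deterministic stationary policies, and their mean rewards converge. Hence $F(\hat G)\to F(G)$. Because $F(G)$ is convex and contains a strictly positive vector, also $F(\hat G)\cap\mathbb R_+^n\to X(G)$.

Let $\hat X$ be the set of nonnegative vectors lying below a point of $F(\hat G)$. It is eventually a bargaining set and converges to $X(G)$. Let $\hat z$ be the point of $F(\hat G)$ nearest to $f(\hat X)$. Then $\hat z\to x(G)$.

The epoch ends with $\ell^{n+2}$ steps divided among recurrent classes in proportions that give $\hat z$. The players travel between classes by a stationary policy chosen from the support of $\hat G$. This takes bounded expected time once the support is correct. They exit whenever the prescription is undefined. Exploration, travel and the last unfinished epoch take a vanishing fraction of the time, so (1) holds. ∎

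**Menu games.** Fix $k$ and a list $Z=(z^1,\dots,z^q)$ of points in $[0,1]^n$. The game $M(Z)$ has one state. If all players choose action $k+j$, the rewards are independent Bernoulli variables with means $z^j$. Every other profile pays zero. Its feasible set is the convex hull of $0$ and $Z$.

Let $Z'$ be obtained from $Z$ by replacing some entries with $0$. Any player can imitate $M(Z')$ in $M(Z)$ by exiting when instructed to choose one of those entries. So every rule enforceable on a class containing both games satisfies

$$x(M(Z'))\le x(M(Z)).\tag{6}$$

For $G\in\mathcal B$ with actions at most $k$, let $G\oplus Z$ be $G$ with the same unanimous options added. These options leave the state unchanged. Any player can imitate $G$ in $G\oplus Z$ by replacing actions above $k$ with $0$. Starting from state 1, it can also imitate $M(Z)$ by replacing actions at most $k$ with $0$. When the class contains all three games, we get

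$$x(G)\vee x(M(Z))\le x(G\oplus Z).\tag{7}$$

Since each player can always exit, every enforceable rule also has $x(G)\in X(G)$.

**Proof of Theorem 3.2.** Take $G,G'\in\mathcal B^*$ and put $X=X(G)\cap X(G')$. This is a polytope and a bargaining set.

Suppose a point of $X$ can be improved for all players in $X(G)$, and also in $X(G')$. The coordinatewise minimum of the two improvements lies in $X$ and improves it there. So a point that cannot be improved for all players in $X$ has that property in one of the two sets, and is Pareto optimal in that set. In particular, $X$ is strict.

Let $Z$ list the vertices of $X$, with $k$ large enough for both games. The game $G\oplus Z$ has the same feasible set as $G$, so it belongs to $\mathcal B^*$. Since $x(G)$ is Pareto optimal, (7) forces $x(G\oplus Z)=x(G)$. Hence $x(M(Z))\le x(G)$, and likewise $x(M(Z))\le x(G')$.

The point $x(M(Z))$ is Pareto optimal in $X$, and so in one of the two sets, say $X(G)$. Therefore

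$$x(G)=x(M(Z))\le x(G').$$

This proves part 2. If $X(G)=X(G')$, the same argument gives equality, which proves part 1.

For part 3, fix $t\in(0,1)$ and choose $\eta>0$ with $t(1+n\eta)\le1$. The polytope

$$X_t=\Big\{z\ge0:\ z_i+\eta\sum_jz_j\le t(1+n\eta)\text{ for all }i\Big\}$$

is a strict bargaining set. Its only Pareto-optimal point with equal coordinates is $t\mathbf 1$.

Consider the one-state game in which each player either exits or demands a number that occurs as a coordinate of a vertex of $X_t$. If the demand vector lies in $X_t$, it is paid in expectation by independent Bernoulli rewards. Otherwise everyone gets zero. This game is symmetric and has feasible set $X_t$, so a symmetric rule pays $t\mathbf 1$ in it.

By part 2, each $x(G)$ is comparable with $t\mathbf 1$ for every $t\in(0,1)$. Its coordinates must therefore be equal. Being Pareto optimal, it is the egalitarian point.

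Conversely, the egalitarian solution is continuous and monotone, so Lemma B.1 applies. Its payoff cannot be improved for all players, and so is Pareto optimal on $\mathcal B^*$. ∎

**Proof of Theorem 3.3.** Suppose a nonempty set $\{w\ge c\}$ has no least element. It is compact, so each of its points lies above a minimal one. It therefore has two distinct minimal points $a$ and $a'$, and these are incomparable.

For small $\rho>0$, form a menu from the vertices of the boxes $[0,a\vee\rho\mathbf 1]$ and $[0,a'\vee\rho\mathbf 1]$. This menu and the two submenus that keep one box all belong to $\mathcal B$.

A $w$-optimal payoff in the first box has welfare at least $c$. As $\rho\to0$ it tends to $a$, by minimality of $a$. Likewise the payoff in the second box tends to $a'$. By (6), the payoff in the full menu dominates both. Passing to the limit gives

$$a\vee a'\le\lambda a+(1-\lambda)a'\qquad\text{for some }\lambda\in[0,1].$$

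A coordinate where $a$ is larger forces $\lambda=1$. One where $a'$ is larger forces $\lambda=0$. This is a contradiction.

Conversely, let $p(c)$ be the least element of $\{w\ge c\}$, for $w(0)\le c\le w(\mathbf 1)$. The map $p$ is nondecreasing. It is left-continuous, because its left limit at $c$ has welfare at least $c$.

For right-continuity, take $c<w(\mathbf 1)$. No coordinate of $p(c)$ equals 1, since otherwise $w<c$ on a dense subset of the cube. For small $\eta>0$, the point $p(c)+\eta\mathbf 1$ therefore lies in the cube and has welfare above $c$. It bounds $p(c')$ for all $c'$ slightly above $c$.

Thus $f(X)=p(\max_Xw)$ is continuous and monotone. It lies in $X$ by free disposal and maximizes $w$ there, so Lemma B.1 applies.

If $w$ is symmetric, each $p(c)$ has equal coordinates. Hence $w(z)=w((\min_iz_i)\mathbf 1)$, which is strictly increasing in $\min_i z_i$. Conversely, the level sets of a continuous function of this form have least elements. ∎

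*Bayesian equilibrium.* Fix a small $\rho$ in the first half of this proof. By compactness there is $\gamma>0$ such that, for any $w$-optimal payoffs in the three games, some player gains at least $\gamma$ in the full menu by refusing one box. This deviation needs no knowledge of the game and loses at most 1 in the two submenus. It is therefore profitable in expectation under any prior on the three games that gives the full menu probability above $1/(1+\gamma)$.

**Proof of Theorem 3.4.** The solution $f_i(X)=n^{-1}\max_{z\in X}z_i$ is continuous and monotone. It lies in $X$, since it is dominated by the average of the players' favorite points. It satisfies $f(X)\ge z/n$ for every $z\in X$. By Lemma B.1, the fraction $1/n$ is attained for both welfare functions.

For the upper bound, let $x$ be enforceable, and fix $\rho\in(0,1)$ and an integer $N\ge1$. For $\ell\in\{0,\dots,N\}^n$, let $B_\ell$ be the box from $0$ to $(\rho^{\ell_1},\dots,\rho^{\ell_n})$. Place the vertices of all these boxes in disjoint positions of one menu. Write player $i$'s payoff in the submenu that keeps only $B_\ell$ as $\phi_i(\ell)\rho^{\ell_i}$, so that $\phi_i(\ell)\in[0,1]$.

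Let $e_i$ be the $i$th unit vector. For $\ell\in\{1,\dots,N\}^n$, consider the submenu that keeps the $n$ boxes $B_{\ell-e_i}$. On its feasible set,

$$\sum_jz_j/\rho^{\ell_j-1}\le1+n\rho .$$

By (6), its payoff to player $i$ is at least $\phi_i(\ell-e_i)\rho^{\ell_i-1}$. Therefore

$$\sum_i\phi_i(\ell-e_i)\le1+n\rho.\tag{8}$$

For utilitarian welfare, take $\ell=\mathbf 1$. Some $i$ has $\phi_i(\mathbf 1-e_i)\le1/n+\rho$. In that box the total payoff is at most $1/n+n\rho$, while the optimum is at least 1.

For Nash welfare, average (8) over $\ell\in\{1,\dots,N\}^n$. Shifting the argument by $e_i$ changes the average of $\phi_i$ by at most $1/N$. So some $\ell$ has

$$\sum_i\phi_i(\ell)\le1+n\rho+n/N.$$

The welfare ratio in $B_\ell$ is the geometric mean of the $\phi_i(\ell)$, which is at most $1/n+\rho+1/N$. Letting $\rho\to0$ and $N\to\infty$ proves both bounds. ∎

## Appendix C: Two players without an exit action

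Let $n=2$, and write $j$ for the player other than $i$. Define $i$'s **punishment level** by

$$p_i(G)=\inf_{H,\pi}\ \max_s\ \sup_{\tau_i}V_i^H(\tau_i,\pi;G,s),$$

where $\pi$ ranges over $H$-step strategies of $j$ that neither send nor read messages.

**Lemma C.1.** *On any class of two-player environments, a rule satisfying $x_i(G)\ge p_i(G)$ for all $i$ and $G$ is deterrable.*

*Proof.* By continuity, the infimum can be taken over a countable family that does not depend on $G$. This family consists of the strategies that use finitely supported rational probabilities at finitely many histories and play $0$ elsewhere. Enumerate the pairs $(\pi,q)$ with $\pi$ in this family and $q$ rational. Call a pair *valid* in $G$ if $\pi$ holds $i$'s expected average to at most $q$ from every state.

In an epoch of type $\ell$, player $j$ sorts the first $\ell$ pairs by increasing $q$. The epoch has $\ell^2$ periods of a common length, which is a multiple of all the horizons. Player $j$ repeats the current $\pi$ throughout a period. It moves to the next pair, if there is one, when $i$'s average over the period exceeds $q+1/\ell$.

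By Azuma's inequality, the periods can be made so long that a valid pair fails in any one period with probability at most $\ell^{-3}$. Suppose a valid pair with threshold $q$ is on the list. With probability at least $1-1/\ell$ it never fails, and then all but at most $\ell$ periods pay $i$ at most $q+1/\ell$.

Schedule the epochs as in Step 5 of Appendix A. For every rational $q>p_i(G)$, a valid pair is eventually listed. So the profile in which both players follow this procedure satisfies (2). ∎

**Proof of Theorem 3.5.** As the limit of the discounted values, $\lim_Hv_{i,H}(s)$ is semialgebraic in the kernel. The class is therefore σ-compact, and we check the conditions of Theorem 3.1.

*Deterrability.* After one step the punisher knows the state and can follow an optimal Markov strategy of a long finite zero-sum game. This does not require seeing actions. Hence $p_i(G)\le d_i(G)\le x_i(G)$, and Lemma C.1 applies.

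*Learnability.* By free disposal, $x(G)\in F(G)$. The limit value of a finite zero-sum stochastic game is continuous in rewards and transitions among games with the same positive transitions [Solan, 2003]. Use the learner of Lemma B.1, exploring uniformly over the known action sets. Then $F(\hat G)\to F(G)$ and $d(\hat G)\to d(G)$. The formula for $x$ is continuous in $(F,d)$, so the estimated targets converge to $x(G)$ and (1) follows as before.

*Imitation-proofness.* Suppose $i$ can imitate $G'$ in $G$. Since $G'$ is communicating, each state $s$ ends some transcript that has positive probability under uniform actions. Fix one such transcript for each $s$. Given it and the next instruction $a_i'$, the wrapper's true action has some law $Q(\cdot\mid s,a'_i)$, which does not depend on $j$'s current action. Player $j$ sees the true state and rewards, so

$$P'(s',r\mid s,a'_i,a_j)=\sum_{a_i}Q(a_i\mid s,a'_i)\,P(s',r\mid s,a_i,a_j).$$

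Thus $G'$ is $G$ with player $i$ restricted to a subset of its mixed actions at each state. Backward induction gives $d_i(G')\le d_i(G)$ and $d_j(G')\ge d_j(G)$. Also $F(G')\subset F(G)$. Since

$$x_i(G)=\max_{z\in F(G)}\min\big\{z_i,\ z_j+d_i(G)-d_j(G)\big\},$$

we conclude that $x_i(G')\le x_i(G)$. ∎
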